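# Adaptive Step Sizes Can Be Exponentially Faster than Every Constant Learning Rate for an Over-parameterized Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaLoss and AdaGrad-Norm run gradient descent with a single learning rate that can only decrease. Their known guarantees for over-parameterized networks at best match a tuned constant learning rate, and they get worse when the initial learning rate is unstable. We show that an unstable start can instead make these methods much faster. If the Gram matrix of a sufficiently wide two-layer ReLU network has condition number $\kappa$ and a spectral gap of ratio $g$, suitable hyper-parameters give convergence in $\widetilde O(\kappa/g)$ iterations. For $n$ random inputs in dimension $d$, with $d^{1+\nu}\le n\le d^{2-\nu}$ and polynomial width, they reach small training error in $O(\log n)$ iterations. On the same network, gradient descent needs $n^{\Omega(1)}$ iterations *for every constant learning rate*, including those that drive the network out of the kernel regime.

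## 1 Introduction

Adaptive step sizes are usually presented as a substitute for tuning. Wu, Du and Ward (2019) made this precise for wide two-layer ReLU networks. Let $\kappa$ be the condition number of the Gram matrix $H^\infty$. They showed that gradient descent with learning rate $\Theta(1/\|H^\infty\|)$ reaches loss $\varepsilon$ in $\widetilde O(\kappa\log(1/\varepsilon))$ iterations. They also introduced AdaLoss, which converges without knowing $\|H^\infty\|$.

When AdaLoss starts above the stability threshold, the loss grows until the learning rate has come down. Their analysis charges for this phase: the bound acquires a term of order $1/\sqrt\varepsilon$, and $\kappa$ becomes $\kappa^2$. However, a learning rate that is too large for the top eigenvalues of $H^\infty$ may be just right for the bottom ones. We therefore ask:

> *Can AdaLoss be faster than gradient descent with the best constant learning rate?*

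The answer is yes, by an exponential margin, and with no change to the algorithm.

**Our Results**

- For any data set and sufficient width, a gap of ratio $g$ in the spectrum of $H^\infty$ lowers the complexity of AdaLoss to $\widetilde O(\kappa/g)$ (Theorem 4.1). The same holds for its squared variant and for AdaGrad-Norm. In the infinite-width limit, a densely filled spectrum allows only a constant-factor gain (Proposition 5.1).
- For random inputs on the sphere and polynomial width, these methods need $O(\log n)$ iterations (Theorem 4.2). The initial learning rate can be any constant in $(0,8)$.
- On the same network and from the same initialization, every constant learning rate needs $n^{\Omega(1)}$ iterations (Theorem 4.3).

We know of no earlier result in which these scalar methods improve on the dependence on $\kappa$ of tuned gradient descent.

**Challenges and Our Techniques.** The upper bound uses the loss spike twice. While the spike is growing, the large learning rate fits the small eigendirections. The spike then lowers the learning rate. The difficulty is to show that the rate lands in the right place. It must pass the stability threshold by a constant factor, or the spike decays slowly. It must also remain of order $1/\|H^\infty\|$, although the loss has grown enormously. We derive both facts from the update rule.

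For the lower bound, instability at initialization is not enough, because a network can leave the kernel regime, lose curvature and then converge. We find a family of weights, extending arbitrarily far from initialization, along which the network is nearly linear and keeps its curvature. We then show that unstable gradient descent follows this family for polynomially many steps.

### 1.1 Related Work

**Adaptive Gradient Methods.** AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). Its norm version was analyzed by Ward et al. (2019). Linear rates for scalar rules were proved by Wu et al. (2019), Xie et al. (2020) and Wu et al. (2022). These bounds all grow at least linearly with the condition number. Wu et al. (2022) observed, for linear regression, that growth of the top eigencomponent forces the learning rate across the threshold quickly. Lemma 4.2 builds on this observation.

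Known advantages of adaptivity come from other sources. They include coordinate-wise scaling (Jiang et al., 2024), non-uniform smoothness (Zhang et al., 2020), effective learning rates that increase (Lavie et al., 2026), and comparison with an untuned baseline (Yang et al., 2023).

**Long Steps.** Acceleration by step sizes alone goes back to Young (1953). Closest to our mechanism are Oymak (2021) and Kelner et al. (2022). They design schedules of long and short steps whose complexity on clustered spectra is logarithmic in $\kappa$. The idea of using long steps for the lower cluster and short steps to repair the upper one is theirs. We show that existing adaptive rules produce such a schedule on their own, and we prove the separation for a finite non-convex network.

**Wide Networks.** Our kernel perturbation bound follows Du et al. (2019). The catapult effect, which our lower bound must exclude, was described by Lewkowycz et al. (2020). Hu et al. (2020) showed that early training on isotropic data is governed by a linear model. The clustered spectrum of kernels on the sphere is known (Ghorbani et al., 2021), and our uniform half-space estimate is a version of the weight distribution condition of Hand and Voroninski (2018).

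## 2 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product and $\mathbf 1$ for the all-ones vector. Scalar functions act entrywise. Positive constants $c,C$ may change from line to line.

**Problem Setup.** The data satisfy $\|x_i\|=1$ and $|y_i|\le1$ for $i=1,\dots,n$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $G=XX^\top$. For weights $W=(w_1,\dots,w_m)\in\mathbb R^{md}$, the predictions and the loss are
$$u(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(Xw_r),\qquad L(W)=\frac12\|u(W)-y\|^2,$$
where $\sigma$ is the ReLU. The initial weights $w_r(0)\sim N(0,I)$ are independent of each other and of the data. We write $e(k)=u(W(k))-y$ for the residual.

We make two small changes to the setting of Wu et al. (2019). First, the fixed signs $a_r\in\{\pm1\}$ are balanced, meaning $\sum_ra_r=0$. (Theorem 4.1 holds for independent random signs with the same proof.) Second, we set $\sigma'(0)=1/2$, which matters in our proofs only if a weight vector is exactly zero.

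Define $S(w)=\operatorname{diag}(\sigma'(Xw))$ and
$$J(W)=m^{-1/2}\,[\,a_1S(w_1)X,\ \dots,\ a_mS(w_m)X\,].$$
Then $\nabla L(W)=J(W)^\top(u(W)-y)$ and $\|J(W)\|\le\|X\|\le\sqrt n$. The Gram matrix is
$$H^\infty=\mathbb E\,J(W(0))J(W(0))^\top=\frac14G+\frac1{2\pi}\,G\odot\arcsin G .$$

**Assumption 2.1.** $\lambda_0:=\lambda_{\min}(H^\infty)>0$.

Put $\Lambda=\|H^\infty\|\in[1/2,n/2]$ and $\kappa=\Lambda/\lambda_0$. The adaptive methods have hyper-parameters $b_0,\eta,\alpha>0$ and iterate
$$b_{k+1}^2=b_k^2+\alpha^2\phi_k,\qquad W(k+1)=W(k)-\frac{\eta}{b_{k+1}}\nabla L(W(k)).\tag{2.1}$$
All our results on (2.1) cover the following three rules, where $q$ is the degree of $\phi_k$ in the residual.

| Method | $\phi_k$ | $q$ |
|---|---|---|
| AdaLoss | $\sqrt n\,\lVert e(k)\rVert$ | 1 |
| Squared AdaLoss | $\sqrt n\,\lVert e(k)\rVert^2$ | 2 |
| AdaGrad-Norm | $\lVert\nabla L(W(k))\rVert^2$ | 2 |

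The iterates depend on the hyper-parameters only through the initial learning rate $\eta/b_0$ and the ratio
$$M:=\eta/\alpha .$$

## 3 Warm up: The Learning Rate Found in One Dimension

We measure learning rates in units of $1/\Lambda$. Set
$$H=\frac{H^\infty}{\Lambda},\qquad \beta_k=\frac{b_k}{\eta\Lambda},\qquad \eta_k=\frac1{\beta_{k+1}},\qquad s_k=\beta_{k+1}^2-\beta_k^2,\qquad v_k=\Gamma e(k).$$
For the two loss rules we take $\Gamma^q=\sqrt n/(M\Lambda)^2$, so that $s_k=\|v_k\|^q$. For AdaGrad-Norm we take $\Gamma^2=1/(M^2\Lambda)$, so that $s_k=\|J(W(k))^\top v_k\|^2/\Lambda$. In all cases,
$$(nM)^{-2}\le\Gamma\le 4n/M\qquad\text{for }M\ge1.\tag{3.1}$$

Suppose for now that the width is infinite and the residual is a top eigenvector. The three rules then reduce to
$$v_{k+1}=(1-1/\beta_{k+1})\,v_k,\qquad s_k=|v_k|^q .$$

**Proposition 3.1.** *In this scalar recursion, if $v_0\ne0$ and $\beta_1\le1$, then the limiting learning rate $\eta/b_\infty$ lies in $[1/\Lambda,\,2/\Lambda)$.*

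*Proof.* Suppose $\beta:=\beta_{k+1}\le1$. Since $s_k\le\beta^2$, we have $\beta_{k+2}^2\le\beta^2+\beta^2(1/\beta-1)^q$. The right side equals $\beta$ for $q=1$ and $\beta^2+(1-\beta)^2$ for $q=2$. Both are at most $1$, so $\beta_\infty\le1$. If $\beta_\infty\le1/2$, then $|v_k|$ never decreases and $\beta_k\to\infty$, a contradiction. ∎

So however high the loss climbs, the method ends within a factor of two of the largest stable learning rate. Raising $M$ postpones the drop in the learning rate and does not spoil where it lands. In higher dimensions, the extra long steps do useful work.

## 4 Adaptive Methods Can Outrun Every Constant Learning Rate

Our first theorem applies to arbitrary data.

**Theorem 4.1 (Acceleration from a Spectral Gap).** *There are absolute constants $c,C$ such that the following holds under Assumption 2.1. Let $\varepsilon,\delta\in(0,1/2)$ and $\ell=\log\frac{n\kappa}{\varepsilon\delta}$. Suppose that $\lambda_0\le b_0/\eta\le\Lambda/16$, and that $H^\infty$ has no eigenvalue in $(b_0/\eta,\ g\,b_0/\eta)$, where $g\ge1$. Suppose also that*
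$$\log M\ge C\,\frac{b_0}{\eta\lambda_0}\,\ell\log\kappa,\qquad m\ge M^{24}.$$
*Then with probability at least $1-\delta$, the method (2.1) satisfies*
$$\frac c\Lambda\le\frac\eta{b_\infty}\le\frac{2-c}{\Lambda},\tag{4.1}$$
*and $L(W(T))\le\varepsilon$ for all $T\ge C\frac{\eta\Lambda}{g\,b_0}\log M$. For the smallest admissible $M$, this threshold is*
$$O\Big(\frac\kappa g\,\log\kappa\,\log\frac{n\kappa}{\varepsilon\delta}\Big).$$

Random data have a gap that is almost as large as $\kappa$ itself.

**Assumption 4.1.** For a fixed $\nu\in(0,1/2)$, we have $d^{1+\nu}\le n\le d^{2-\nu}$. The inputs are independent and uniform on the unit sphere. The labels may depend on the inputs and satisfy $|\sum_iy_i|\le\sqrt{nd}$.

The label condition holds for any data set with two classes of equal size and labels $\pm1$. Under Assumption 4.1, "with high probability" means with probability tending to $1$ as $d\to\infty$, and constants may depend on $\nu$. The initial loss is $\Theta(n)$, and $\kappa=(1+o(1))\,n/d$.

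**Theorem 4.2 (Adaptive Methods on Random Data).** *Under Assumption 4.1, fix $\eta/b_0=h\in(0,8)$. There is $C=C(\nu,h)$ such that the following holds for $\varepsilon\in(0,1/2]$. Suppose that $m\ge M^{24}$ and that either*

- *$M\ge n^{C\log(1/\varepsilon)}$, or*
- *$h=4$ and $M\ge(n/\varepsilon)^C$.*

*Then with high probability, the method (2.1) satisfies $L(W(T))\le\varepsilon n$ for all $T\ge C\log M$.*

**Theorem 4.3 (Every Constant Learning Rate Is Slow).** *Under Assumption 4.1, let $m\ge n^6$. With high probability, simultaneously for all $h>0$, gradient descent $W(k+1)=W(k)-h\nabla L(W(k))$ satisfies*
$$L(W(k))\ge\frac n{25}\qquad\text{for all }k\le c\Big(\frac n{d\log n}\Big)^{1/4}.$$

**Remark 4.1.** Take $b_0=\eta$, $M=n^C$ and a polynomial width $m\ge M^{24}$. AdaLoss then reaches loss $n/100$ in $O(\log n)$ iterations. Gradient descent needs $n^{\Omega(1)}$ iterations, even if its learning rate is chosen after seeing the data and the initialization. With $\eta=4b_0$, AdaLoss reaches any inverse-polynomial loss in $O(\log n)$ iterations, still at polynomial width. The condition on $M$ is one-sided: a larger $M$ costs width, but only logarithmically many iterations.

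### 4.1 Proof Sketch

The adaptive run has four phases.

1. **Plateau.** For $K$ steps the learning rate is almost $\eta/b_0$. The components below the gap contract, and the residual aligns with the top of the spectrum.
2. **Growth.** The spike becomes large enough to raise $b_k$.
3. **Crossing.** The learning rate passes the stability threshold by a constant factor.
4. **Decay.** The components above the gap contract, and those below it stay small.

Appendix A turns this into proofs of Theorems 4.1 and 4.2.

For Theorem 4.3, a stable learning rate is $O(d/n)$ and barely moves the components with eigenvalues near $1/4$. An unstable one moves each neuron $r$ by approximately $a_r$ times a common vector. Since $\sigma(t)-\sigma(-t)=t$, such a move adds a nearly linear function to the network, however large the move is. The instability therefore persists outside the kernel regime. Appendix B gives the proof.

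#### 4.1.1 Ingredients of Proof

Let $P$ be the spectral projection of $H$ onto eigenvalues below $1/2$. We study arbitrary sequences that satisfy, with $\eta_k=1/\beta_{k+1}$,
$$\begin{gathered}v_{k+1}=v_k-\eta_k(H+E_k)v_k,\qquad \|E_k\|\le\xi,\\ \beta_{k+1}^2=\beta_k^2+s_k,\qquad \tfrac14\|(I-P)v_k\|^q\le s_k\le2\|v_k\|^q .\end{gathered}\tag{4.2}$$

**Lemma 4.1 (Plateau).** *Let $\beta_0\le1/16$, $B=2/\beta_0$, $K\ge1$ and $\zeta\in(0,1]$. If (4.2) holds with $\xi\le\|v_0\|\le\zeta B^{-2K-2}$, then*
$$\beta_{K+1}\le\tfrac18,\qquad\|v_K\|\le1,\qquad\sum_{k<K}\eta_k\|v_k\|\le1,\qquad\|v_K-(I-H/\beta_0)^Kv_0\|\le\zeta\|v_0\|.$$

*Proof.* We have $\eta_k\le B/2$, and each step multiplies the norm by at most $B$. So $\|v_k\|\le B^k\|v_0\|\le1$ for $k\le K$, and
$$\beta_{K+1}^2-\beta_0^2\le4B^K\|v_0\|\le\beta_0^2 .$$
The first three claims follow. For $k<K$ we also get $0\le\beta_0^{-1}-\eta_k\le2B^K\|v_0\|/\beta_0^3$, and hence
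$$\|\eta_k(H+E_k)-H/\beta_0\|\le\tfrac12B^{K+3}\|v_0\|.$$
Since $\|I-H/\beta_0\|\le B/2$, the accumulated error is at most
$$\sum_{k<K}(B/2)^{K-1-k}\cdot\tfrac12B^{K+3}\|v_0\|\cdot B^k\|v_0\|\le B^{2K+2}\|v_0\|^2\le\zeta\|v_0\|.\qquad∎$$

**Lemma 4.2 (Spike).** *For each $\theta\in(0,1]$ there are $\omega\in(0,1/100]$ and $C$, depending only on $\theta$, with the following property. Let $Q$ be the spectral projection of $H$ onto $[1-\omega,1]$. Suppose that (4.2) holds with*
$$\frac1{2\kappa}\le\beta_0\le\beta_1\le\frac18,\qquad0<\|v_0\|\le1,\qquad\|Qv_0\|\ge\max\{\theta\|v_0\|,\ \kappa\|Pv_0\|\},\qquad\xi\le\frac{\|v_0\|}{C\kappa}.$$
*Then $\sum_k\eta_k\|v_k\|\le C\kappa$ and $\beta_\infty\le C$. Moreover, $\beta_{k+1}\ge\frac12+\omega$ for all $k\ge C\log(2/\|v_0\|)$.*

*Proof.* Write $t_k=\|Qv_k\|$. The first step below is valid for any $\omega\le1/100$.

**Growth.** Let $k_1\ge1$ be the first index with $\beta_{k_1+1}>1/4$. We show by induction that for $k\le k_1$,
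$$\|v_k\|\le3t_k/\theta,\qquad\|Pv_k\|\le2t_k/\kappa.\tag{4.3}$$
Assume this up to some $k<k_1$, and let $j\le k$. Then $\eta_j\ge4$, so $g_j:=(1-\omega)\eta_j-1\ge0.74\,\eta_j$. The matrix $I-\eta_jH$ stretches the range of $Q$ by at least $g_j$, and its orthogonal complement by at most $g_j$. The error term has norm at most $\xi'g_jt_j$, where $\xi'=5\xi/\theta$. Therefore
$$t_{j+1}\ge(1-\xi')g_jt_j\ge2t_j,$$
and for $F\in\{P,\,I-Q\}$,
$$1+\frac{\|Fv_{j+1}\|}{t_{j+1}}\le\frac1{1-\xi'}\Big(1+\frac{\|Fv_j\|}{t_j}\Big).\tag{4.4}$$
Also $t_k^q\le4s_k\le(2\beta_{k+1})^2$, which gives
$$t_k\le2\beta_{k+1}\le1/2.\tag{4.5}$$
Hence $k+1\le\log_2\frac1{\theta\|v_0\|}$, and the bound on $\xi$ yields $(1-\xi')^{-k-1}\le1+\frac1{2\kappa}$. Iterating (4.4) proves (4.3) at time $k+1$. The same count shows that $k_1\le\log_2\frac1{\theta\|v_0\|}$.

At time $k_1$ the spike has constant size. For the upper bound, (4.3) and (4.5) give
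$$\|v_{k_1}\|\le2\|v_{k_1-1}\|/\beta_{k_1}\le12/\theta .$$
For the lower bound, the doubling of $t_k$ gives
$$\tfrac1{16}-\tfrac1{64}\le\sum_{k\le k_1}s_k\le4(3t_{k_1}/\theta)^q,$$
so $t_{k_1}\ge c_1:=\theta/256$. Finally, $\eta_k\le2\kappa$ implies $\sum_{k<k_1}\eta_k\|v_k\|\le6\kappa/\theta$.

**Crossing.** Set $N=\lceil16/c_1^2\rceil$ and $\omega=1/(24N)$. Let $k_2\ge k_1$ be the first index with $\beta_{k_2+1}\ge\frac12+\omega$. For $k\ge k_1$ we have $\eta_k<4$, so
$$\|v_{k+1}\|\le4\|v_k\|,\qquad\|Pv_{k+1}\|\le\|Pv_k\|+4\xi\|v_k\|.$$
Thus $\|v_k\|\le C$ and $\|Pv_k\|\le C/\kappa$ for $k_1\le k\le k_1+N$.

Suppose that $k_2\ge k_1+N$. For $k_1\le k<k_1+N$ we then have
$$t_{k+1}\ge\Big(\frac{1-\omega}{1/2+\omega}-1\Big)t_k-4\xi\|v_k\|\ge(1-6\omega)t_k-4\xi\|v_k\|.$$
Since $\xi$ is small in terms of $\theta$, it follows that $t_k\ge c_1/2$ and $s_k\ge c_1^2/16$ at all these $N$ times. This forces $\beta_{k_1+N}\ge1$, a contradiction. So $k_2<k_1+N$.

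**Decay.** For $k\ge k_2$ we have $\eta_k(1+2\omega)\le2$, and therefore
$$|1-\eta_k\lambda|\le1-\eta_k\min\{\lambda,2\omega\}\qquad\text{for }0<\lambda\le1.\tag{4.6}$$
Let $\Psi_k=\|(I-P)v_k\|/(2\omega)+\kappa\|Pv_k\|$, so that $\Psi_{k_2}\le C$. Use (4.6) on the range of $I-P$. On the range of $P$, use $0\le1-\eta_k\lambda\le1-\eta_k/\kappa$. This gives
$$\Psi_{k+1}\le\Psi_k-\eta_k\|v_k\|\Big(1-\xi\big(\tfrac1{2\omega}+\kappa\big)\Big)\le\Psi_k-\tfrac12\eta_k\|v_k\|.$$
Hence $\|v_k\|\le\Psi_k\le C$ for $k\ge k_2$, and $\sum_{k\ge k_2}\eta_k\|v_k\|\le C$. Since $\beta_{k_2}\le1$ and $\beta_{k+1}-\beta_k\le\eta_ks_k\le C\eta_k\|v_k\|$, we conclude that $\beta_\infty\le C$. ∎

## 5 Discussion on the Source and Cost of the Speed-up

**Is the gap needed?** In the infinite-width limit, a well-filled spectrum rules out a large gain for all hyper-parameters. In this limit the residual follows $e(k+1)=(I-\eta H^\infty/b_{k+1})e(k)$, and $\|\nabla L\|^2$ is read as $e^\top H^\infty e$.

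**Proposition 5.1.** *Consider the infinite-width dynamics from a fixed $e(0)$ with a nonzero component in every eigenspace. Let $\theta_0\|e(0)\|$ be the norm of its top component, and let $1<g\le\kappa/128$. Suppose that every interval $[t,gt]\subset[\lambda_0,\Lambda]$ contains more than $N:=1+\log_3(\kappa^2/\theta_0)$ distinct eigenvalues. Then for all sufficiently small $\varepsilon$, every choice of $(b_0,\eta,\alpha)$ needs at least $c\,(\kappa/g)\log(1/\varepsilon)$ iterations to reach loss $\varepsilon$. Here $c$ is an absolute constant.*

**Why does the width matter?** The network must carry a spike that is polynomially large in $M$ without disturbing the components that it has already fitted. Kelner et al. (2022) note that taking all long steps first requires high numerical precision, and width plays that role here. Our width is polynomial in the cases of Remark 4.1, but its degree is large. In Theorem 4.1 it is quasi-polynomial when $b_0/(\eta\lambda_0)$ is bounded, and it grows exponentially with that ratio. We have not optimized exponents or constants.

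**What remains open?** We do not claim that the exponent $1/4$ in Theorem 4.3 is sharp. Its proof also uses the balance of the signs and the labels, which keeps the constant component of $e(0)$ small. We have not proved it for independent random signs.

## A Proof for Theorems 4.1 and 4.2

Both theorems follow from one deterministic statement. The probabilistic lemmas that we use are proved in Appendix D.

**Proposition A.1.** *Fix $\theta\in(0,1/2]$, and take $\omega$ and $Q$ from Lemma 4.2. Constants may depend on $\theta$. Let $h=\eta/b_0\in[16/\Lambda,\,2/\lambda_0]$. Let $\mu\in(0,\Lambda]$ be such that all eigenvalues of $H^\infty$ below $\mu$ are at most $2/h$, and let $\Pi$ be the spectral projection onto them.*

*Let $K\ge1$, $0<\zeta\le1/(4n\kappa)$ and $\bar e=(I-hH^\infty)^Ke(0)$. Suppose that $M\ge(\kappa^K/\zeta)^C$, that $m\ge M^{24}$, that the event of Lemma D.1 holds with $\delta=\zeta$, and that*
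$$\zeta\le\|e(0)\|\le1/\zeta,\qquad\|Q\bar e\|\ge\max\{\|e(0)\|,\ 2\theta\|\bar e\|,\ 2\kappa\|P\bar e\|\}.\tag{A.1}$$
*Then (4.1) holds, and*
$$\|e(T)\|\le\|\Pi\bar e\|+3\zeta\|e(0)\|\qquad\text{for all }T\ge C(\Lambda/\mu)\log M .$$

*Proof.* We have $1/(2\kappa)\le\beta_0\le1/16$, so $B=2/\beta_0\le4\kappa\le\kappa^2$. By (3.1) and the bound on $M$,
$$\Gamma\ge M^{-3},\qquad M^{-3}\le\|v_0\|\le\zeta B^{-2K-2}.$$
Put $\xi=M^{-4}$.

**Sequences satisfying (4.2).** Consider any such sequence starting from $(v_0,\beta_0)$, and let $A=\Gamma\|Q\bar e\|\ge\|v_0\|$. Lemma 4.1 gives $\|v_K-\Gamma\bar e\|\le\zeta\|v_0\|\le\zeta A$. By (A.1),
$$\|Qv_K\|\ge\tfrac34A\ge\max\{\theta\|v_K\|,\ \kappa\|Pv_K\|\}.$$
In particular $\|v_K\|\ge\frac34M^{-3}$, so Lemma 4.2 applies from time $K$. For some integer $k_3$ with $K\le k_3\le C\log M$, we obtain
$$\sum_{k\ge0}\eta_k\|v_k\|\le C\kappa,\qquad\tfrac12+\omega\le\beta_{k+1}\le C\quad\text{for }k\ge k_3.\tag{A.2}$$
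This gives (4.1), and also $\sup_k\|v_k\|\le C\kappa$.

On the range of $\Pi$, every $I-\eta_kH$ has norm at most $1$. On the orthogonal complement, (4.6) bounds the norm by $1-c\mu/\Lambda$ for $k\ge k_3$. The error terms have total norm at most $C\kappa\xi$. So for $T\ge k_3$,
$$\|v_T\|\le\Gamma\|\Pi\bar e\|+\zeta\|v_0\|+C\kappa\xi+C\kappa\exp\big(-c(T-k_3)\mu/\Lambda\big).$$
For $T\ge C(\Lambda/\mu)\log M$, each of the last two terms is at most $\zeta\|v_0\|$.

**The network satisfies (4.2).** Let $\mathcal B$ be the ball of radius $M^4$ around $W(0)$. Since $m\ge M^{24}$, Lemma D.1 gives
$$\|J(W')J(W)^\top/\Lambda-H\|\le\xi\qquad\text{for }W,W'\in\mathcal B.$$
Integrating $J$ along a step shows that the recursion for $v_k$ in (4.2) holds whenever both ends of the step lie in $\mathcal B$. The bounds on $s_k$ are immediate for the loss rules. For AdaGrad-Norm they follow from $H/2\preceq JJ^\top/\Lambda\preceq2I$ on $\mathcal B$.

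It remains to keep the iterates in $\mathcal B$. Suppose that $W(0),\dots,W(k)\in\mathcal B$. Extend $v_0,\dots,v_k$ and $s_0,\dots,s_k$ to a solution of (4.2) by taking $E_j=0$ for $j\ge k$ and $s_j=\|v_j\|^q$ for $j>k$. Applying (A.2) to the extension gives
$$\|W(k+1)-W(0)\|\le\frac{\sqrt n}{\Lambda\Gamma}\sum_{j\le k}\eta_j\|v_j\|\le C\sqrt n\,\kappa M^3\le M^4.\qquad∎$$

**Proof of Theorem 4.1.** Let $p$ be a unit top eigenvector of $H^\infty$. By Lemma D.2, with probability at least $1-2\delta/3$,
$$c\delta\le|p^\top e(0)|\le\|e(0)\|\le\sqrt{6n/\delta}.$$
Take $\theta=1/4$, $h=\eta/b_0$, $\mu=g/h$, $\zeta=\exp(-C_1\ell)$ and $K=\lceil C_2\ell/(h\lambda_0)\rceil$. Here $C_1$ and then $C_2$ are chosen large. The event of Lemma D.1 fails with probability at most $\zeta\le\delta/3$.

We have $\|Q\bar e\|\ge c\delta(h\Lambda-1)^K\ge\|e(0)\|$. Every eigenvalue $\lambda<(1-\omega)\Lambda$ satisfies $|1-h\lambda|\le(1-\omega)(h\Lambda-1)$. Since $K\ge C_2\ell$, it follows that $\|(I-Q)\bar e\|\le\|Q\bar e\|/(2\kappa)$. This proves (A.1).

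The eigenvalues below $\mu$ lie in $[\lambda_0,1/h]$, so
$$\|\Pi\bar e\|\le(1-h\lambda_0)^K\|e(0)\|\le\zeta\|e(0)\|.$$
The hypothesis on $M$ implies $M\ge(\kappa^K/\zeta)^C$. Proposition A.1 now gives $L(W(T))\le8\zeta^2\|e(0)\|^2\le\varepsilon$. ∎

For random data we use the notation
$$\Lambda_*=\frac n{4d},\qquad\gamma=\sqrt{\frac{d\log n}n}.$$
Note that $\gamma\to0$ and $\gamma^2\ge1/d$. Let $P_X$ and $P_U$ be the orthogonal projections onto the column spans of $X$ and of $U=[\,X/2,\ \mathbf 1/\sqrt{2\pi d}\,]$.

**Proof of Theorem 4.2.** Work on the events of Lemmas D.3 and D.4. Take $\theta=1/10$, $\mu=\Lambda/2$ and $\zeta=\varepsilon/n^3$. Since $2/\pi>1/2$, Lemma D.3(iv) shows that $\Pi=P$ projects onto the eigenvalues near $1/4$. On its range, $I-hH^\infty$ has norm at most
$$\rho:=|1-h/4|+hd^{-\nu/4}<1 .$$

Let $p$ be the unit vector along $P_Xe(0)$. Lemma D.3 gives $\|H^\infty p-\Lambda p\|\le C\gamma\Lambda$, so $\|(I-Q)p\|=o(1)$. By Lemma D.4,
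$$\|Qe(0)\|\ge\|P_Xe(0)\|-o(\sqrt n)\ge\|e(0)\|/5.$$
The multipliers $|1-h\lambda|$ on the range of $Q$ are at least $c\kappa$, and they exceed all the other multipliers. For every $K\ge2$ we therefore have $\|Q\bar e\|\ge\|\bar e\|/5$ and $\|Q\bar e\|\ge c\kappa^2\|e(0)\|$. So (A.1) holds for large $d$.

Let $K\ge2$ be the least integer with $\rho^K\le\varepsilon/4$. Then $\kappa^K/\zeta\le n^{C\log(1/\varepsilon)}$. If $h=4$, then $\log(1/\rho)\ge c\log n$, and so $\kappa^K/\zeta\le(n/\varepsilon)^C$. In both cases Proposition A.1 gives, for $T\ge C\log M$,
$$\|e(T)\|\le(\varepsilon/4+3\zeta)\cdot2\sqrt n\le\varepsilon\sqrt n.\qquad∎$$

## B Proof for Theorem 4.3

We work on the events of Lemmas D.3–D.5 and of Lemma D.1 with $\delta=1/n$. None of these events depends on $h$. Since $m\ge n^6$,
$$\|J(W')J(W)^\top-H^\infty\|\le1\qquad\text{whenever }\|W-W(0)\|,\ \|W'-W(0)\|\le n.\tag{B.1}$$
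Put $\chi=h\Lambda_*$ and $T_*=c\gamma^{-1/2}$, which is the horizon in the theorem.

### B.1 Part I: $\chi\le2$

Here $h\le C\gamma^2$ and $\|I-hH^\infty\|\le1+C\gamma$. Suppose that $\|e(j)\|\le4\sqrt n$ for all $j\le k$, where $k+1\le T_*$. Then the iterates up to time $k+1$ lie within $4nhT_*\le n$ of $W(0)$. By (B.1),
$$\|e(k+1)\|\le(1+C\gamma)^{k+1}\|e(0)\|\le4\sqrt n .$$
So this bound holds up to time $T_*$.

Lemma D.3(iii) gives $\|(I-P_U)H^\infty\|\le1$. Hence $(I-P_U)e(k)$ moves by at most $8h\sqrt n$ per step, and by $o(\sqrt n)$ in total. By Lemma D.4, $L(W(k))\ge(0.045-o(1))\,n$ for $k\le T_*$.

### B.2 Part II: $\chi>2$

**A reference trajectory.** Define the isometry $V:\mathbb R^d\to\mathbb R^{md}$ by $Vz=(a_rz/\sqrt m)_{r\le m}$. Define $z_0$ by $\frac12Xz_0=P_Xe(0)$, and let $e_\perp=(I-P_X)e(0)$. Lemmas D.3 and D.4 give $\Lambda_*\|z_0\|^2=\Theta(n)$, so $\|z_0\|=\Theta(\sqrt d)$. Set
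$$z_k=(1-\chi)^kz_0,\qquad\bar W_k=W(0)+V(z_k-z_0),\qquad D_k=W(k)-\bar W_k,\qquad\tau_k=\frac{\|D_k\|}{\|z_k\|}.$$
Then $\tau_0=0$ and $\|z_k\|\ge\|z_0\|$. We will prove that
$$\tau_{k+1}\le\tau_k+C(\gamma+\tau_k^2)\qquad\text{whenever }\tau_k\le1.\tag{B.2}$$

Fix such a $k$, and write
$$J=J(W(k)),\qquad\bar J=J(\bar W_k),\qquad\tilde J=\int_0^1J(\bar W_k+tD_k)\,dt .$$
Each has norm at most $\|X\|\le C\sqrt{\Lambda_*}$. Since $J(W)V=\frac1m\sum_rS(w_r)X$, integrating Lemma D.5(i) along a segment gives
$$\|u(W(0)+Vz)-u(W(0))-\tfrac12Xz\|\le\gamma\|Xz\|\qquad\text{for all }z .$$
Therefore
$$e(k)=\tfrac12Xz_k+e_\perp+\tilde JD_k+f_k,\qquad\|f_k\|\le C\gamma\sqrt{\Lambda_*}\,\|z_k\|.\tag{B.3}$$
Using $\bar W_{k+1}=\bar W_k-\chi Vz_k$, we obtain
$$D_{k+1}=(I-hJ^\top\tilde J)D_k-h\Big[\big(\tfrac12J^\top Xz_k-\Lambda_*Vz_k\big)+J^\top f_k+J^\top e_\perp\Big].\tag{B.4}$$

**The three terms in the bracket.** Each has norm at most $C\gamma\Lambda_*\|z_k\|$.

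For the first term, the $r$-th block is $a_rm^{-1/2}\big(\frac12X^\top S(w_r(k))X-\Lambda_*I\big)z_k$, and Lemma D.3(i) applies. For the second, use (B.3). For the third there are two cases.

- If $\|z_k\|\ge\|z_0\|/\gamma$, then $\|J^\top e_\perp\|\le C\sqrt{\Lambda_*n}\le C\Lambda_*\|z_0\|\le C\gamma\Lambda_*\|z_k\|$.
- Otherwise $\|W(k)-W(0)\|\le3\|z_0\|/\gamma\le n$. Then (B.1) and Lemma D.4 give $\|J^\top e_\perp\|^2\le Cn\log n\le C\gamma^2\Lambda_*^2\|z_0\|^2$.

**Curvature at the reference point.** Let $\bar w_r$ be the neurons of $\bar W_k$, and let $\bar S_r=S(\bar w_r)$. Since $\|\bar S_r^{1/2}G\bar S_r^{1/2}\|=\|X^\top\bar S_rX\|$, Lemmas D.3(i) and D.5(i) give
$$\bar J\bar J^\top=\frac1m\sum_r\bar S_rG\bar S_r\preceq2\Lambda_*(1+C\gamma)\,\frac1m\sum_r\bar S_r\preceq\Lambda_*(1+C\gamma)I .$$
As $\chi>2$, it follows that
$$\|I-h\bar J^\top\bar J\|\le\chi-1+C\chi\gamma.\tag{B.5}$$

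**Curvature near the reference point.** Let $W'=\bar W_k+tD_k$ with $t\in[0,1]$, and put $N_r=\|X^\top|S(w_r')-\bar S_r|X\|$. For any $W''$, the $(r',r)$ block of $J(W'')^\top(J(W')-\bar J)$ is
$$\pm m^{-1}X^\top S(w''_{r'})\,(S(w_r')-\bar S_r)\,X,$$
which has norm at most $N_r/m$. So the whole matrix has norm at most $(\frac1m\sum_rN_r^2)^{1/2}$.

Since $\|z_0\|\le\sqrt m$, Lemma D.5(ii) shows that $\|\bar w_r\|\ge\|z_k\|/(2\sqrt m)$ for all but a fraction $9/d\le9\gamma^2$ of the neurons. For these neurons, Lemma D.3(ii) gives
$$N_r\le C\Lambda_*\big(\gamma+\sqrt m\,\|w_r(k)-\bar w_r\|/\|z_k\|\big).$$
For the others, $N_r\le C\Lambda_*$. Hence $(\frac1m\sum_rN_r^2)^{1/2}\le C\Lambda_*(\gamma+\tau_k)$. Writing
$$J^\top\tilde J-\bar J^\top\bar J=J^\top(\tilde J-\bar J)+(J-\bar J)^\top\bar J,$$
we conclude that
$$\|J^\top\tilde J-\bar J^\top\bar J\|\le C\Lambda_*(\gamma+\tau_k).\tag{B.6}$$

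**Conclusion.** Combining (B.4)–(B.6) gives
$$\|D_{k+1}\|\le\big(\chi-1+C\chi(\gamma+\tau_k)\big)\|D_k\|+C\chi\gamma\|z_k\|.$$
Divide by $\|z_{k+1}\|=(\chi-1)\|z_k\|$ and use $\chi/(\chi-1)\le2$. This proves (B.2), with a constant that does not depend on $h$.

If $c$ is small enough, induction now gives $\tau_k\le2Ck\gamma\le\sqrt\gamma$ for $k\le T_*$. Applying $P_X$ to (B.3) yields
$$\|P_Xe(k)\|\ge(1-o(1))\,\tfrac12\|Xz_k\|=(1-o(1))(\chi-1)^k\|P_Xe(0)\|.$$
By Lemma D.4, $L(W(k))\ge(1-o(1))\,n/10$. ∎

## C Proof of Proposition 5.1

We use the normalization of Section 3. Write $\ell=\log(1/\varepsilon)$, and recall that $1-t\ge\exp(-2t)$ on $[0,1/2]$.

If $\beta_0\ge1/(64g)$, then $T$ steps multiply the bottom component by at least $\exp(-128gT/\kappa)$, and the claim follows. Otherwise, put $\beta_*=\max\{\beta_0,2/\kappa\}\le1/(64g)$. Call step $k$ *early* if $\beta_{k+1}<2\beta_*$, *late* if $\beta_{k+1}>1/4$, and *intermediate* otherwise.

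Let $t_k$ be the norm of the top component of $v_k$. Before the late steps, $t_k$ at least triples at each step, and $\|v_k\|\le t_k/\theta_0$. At the first intermediate step,
$$3\beta_*^2\le\sum_{j\le k}s_j\le\tfrac32(t_k/\theta_0)^q,$$
so $t_k\ge\theta_0/\kappa^2$. At every intermediate step, $t_k^q\le s_k\le1$. Hence there are at most $N$ intermediate steps.

Let $\Delta$ be the least distance between distinct eigenvalues of $H$. By hypothesis, some eigenvalue $\mu\in[8\beta_*,8g\beta_*]\subset[1/\kappa,1/8]$ is at distance at least $\Delta/2$ from every intermediate $\beta_{k+1}$. Suppose that $K$ of the first $T$ steps are early. Then the norm of the $\mu$-component is multiplied by at least $3^K(\Delta/2)^N\exp(-8\mu T)$. For small $\varepsilon$, uniformly in the hyper-parameters, reaching loss $\varepsilon$ therefore requires
$$T\ge\frac{c\,(K+\ell)}{g\beta_*}.\tag{C.1}$$
If $\beta_*=2/\kappa$, we are done. Otherwise $\beta_*=\beta_0\ge2/\kappa$, and the bottom component is multiplied by at least
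$$2^{-N}\exp\Big(-\frac{2K}{\kappa\beta_0}-\frac{8T}\kappa\Big).$$
So either $T\ge c\kappa\ell$ or $K\ge c\kappa\beta_0\ell$. In the second case, (C.1) gives $T\ge c\kappa\ell/g$. ∎

## D Technical Lemmas

**Lemma D.1.** *With probability at least $1-\delta$, for all $R>0$ and all $W,W'$ within distance $R$ of $W(0)$,*
$$\|J(W')J(W)^\top-H^\infty\|\le Cn\Big((R^2/m)^{1/3}+\sqrt{\log(2n/\delta)/m}\Big).$$

*Proof.* Let $\Delta=C\sqrt{\log(2n/\delta)/m}$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, the following two facts hold with probability at least $1-\delta$. Every entry of $J(W(0))J(W(0))^\top$ is within $\Delta$ of its mean. For every $i$ and $t>0$, at most a fraction $t+2\Delta$ of the neurons have $|w_r(0)^\top x_i|\le t$.

At most $R^2/t^2$ neurons move farther than $t$. Take $t=(R^2/m)^{1/3}$. For each $i$, the value $\sigma'(w_r^\top x_i)$ then changes for at most a fraction $2t+2\Delta$ of the neurons. So every entry of the difference is at most $4t+5\Delta$ in absolute value. ∎

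**Lemma D.2.** *We have $\mathbb E\|e(0)\|^2\le2n$. If $p$ is a unit top eigenvector of $H^\infty$, then $\Pr(|p^\top e(0)|\le t)\le C(t+m^{-1/2})$ for all $t>0$.*

*Proof.* Each initial prediction has mean zero and variance at most $1/2$, which gives the first claim.

Let $\Phi(w)=p^\top\sigma(Xw)$, and let $w,w_t$ be standard Gaussian vectors with correlation $t$. The Gaussian covariance identity gives
$$\operatorname{Var}\Phi=\int_0^1\mathbb E\,\nabla\Phi(w)^\top\nabla\Phi(w_t)\,dt=\int_0^1p^\top H_tp\,dt,\qquad H_t=\frac G4+\frac{G\odot\arcsin(tG)}{2\pi}.$$
The Taylor coefficients of $\arcsin$ are nonnegative, so $G\preceq4H^\infty$. Since $G$ has unit diagonal, Schur's inequality gives $\|G^{\odot j}\|\le\|G\|\le4\Lambda$ for all $j\ge1$. Hence $\|H^\infty-H_t\|\le\frac{2\Lambda}\pi\arccos t$, and $\operatorname{Var}\Phi\ge(1-2/\pi)\Lambda$.

The function $\Phi$ is $2\sqrt\Lambda$-Lipschitz, so its third absolute central moment is at most $C\Lambda^{3/2}$. Now apply the Berry–Esseen theorem to $m^{-1/2}\sum_ra_r\Phi(w_r(0))$, and use $\Lambda\ge1/2$. ∎

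**Lemma D.3.** *Under Assumption 4.1, the following hold with high probability.*

*(i) $\|X^\top S(w)X-2\Lambda_*I\|\le C\gamma\Lambda_*$ for all $w$. In particular, $w=0$ gives $\|X^\top X-4\Lambda_*I\|\le C\gamma\Lambda_*$.*

*(ii) $\|X^\top|S(w')-S(w)|X\|\le C\Lambda_*(\gamma+\|w'-w\|/\|w\|)$ for all $w'$ and all $w\ne0$.*

*(iii) $\|P_X\mathbf 1\|^2\le Cd\log n$, and $\|H^\infty-\frac14I-UU^\top\|\le d^{-\nu/4}$.*

*(iv) $H^\infty$ has $d$ eigenvalues equal to $\Lambda_*(1+O(\gamma))$ and one equal to $\Lambda_*(2/\pi+O(\gamma))$. All the others are within $d^{-\nu/4}$ of $1/4$.*

*Proof.* **(i) and (ii).** For a subset $A$ of the sphere, let $\hat\Sigma(A)=\frac dn\sum_{x_i\in A}x_ix_i^\top$, and let $\Sigma(A)$ be its mean. For a unit vector $p$, the variable $d(p^\top x_i)^2$ has bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net therefore give $\|\hat\Sigma(A)-\Sigma(A)\|\le C\gamma$ simultaneously for any fixed family of at most $n^{3d}$ sets.

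Take a $1/n$-net of the sphere with at most $(3n)^d$ points. We use the whole sphere and the following sets, for net points $p,p'$.

- Hemispheres $\{p^\top x>0\}$. By symmetry, $\Sigma=I/2$.
- Slabs $\{|p^\top x|\le1/n\}$. By Cauchy–Schwarz, $\|\Sigma\|\le C(\sqrt d/n)^{1/2}\le C\gamma$.
- Symmetric differences of two hemispheres at angle $\varphi$. Membership depends only on the polar angle in the plane of $p$ and $p'$. So $\Sigma$ is block diagonal, with trace $2\varphi/\pi$ on that plane and block $(\varphi/\pi)I$ on its complement.

If $p$ is within $1/n$ of $w/\|w\|$, then $\sigma'(w^\top x)$ equals the indicator of $p^\top x>0$ outside the slab of $p$. The angle between $w$ and $w'$ is at most $\pi\|w'-w\|/\|w\|$. This proves (i) and (ii) for nonzero vectors. The estimate for the whole sphere covers zero vectors.

**(iii).** Since $\mathbb E\|X^\top\mathbf 1\|^2=n$, we have $\|X^\top\mathbf 1\|^2\le n\log n$ with high probability. Together with (i), this bounds $\|P_X\mathbf 1\|$.

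With high probability $\max_{i\ne j}G_{ij}^2\le C\log n/d$. Expanding $t\arcsin t=t^2+O(t^4)$ off the diagonal gives, in operator norm,
$$H^\infty=\frac G4+\frac{G^{\odot2}}{2\pi}+\Big(\frac14-\frac1{2\pi}\Big)I+O\Big(\frac{n\log^2n}{d^2}\Big).$$

We now use Theorem 5.62 of Vershynin (2012). It states that if $A_1,\dots,A_n$ are independent isotropic vectors in $\mathbb R^N$, with $N\ge n$ and $\|A_i\|=\sqrt N$, then $Z=(\langle A_i,A_j\rangle/N)_{ij}$ satisfies
$$\mathbb E\|Z-I\|\le C\Big(\log n\cdot\mathbb E\max_i\sum_{j\ne i}Z_{ij}^2\Big)^{1/2}.$$
Take $A_i=\sqrt{d(d+2)/2}\,(x_ix_i^\top-I/d)$ in the space of traceless symmetric matrices, which has dimension $N=(d-1)(d+2)/2$. These vectors are isotropic, because $\mathbb E(x^\top Fx)^2=2\operatorname{tr}(F^2)/(d(d+2))$ for traceless symmetric $F$. Here $Z_{ij}=(G_{ij}^2-1/d)/(1-1/d)$, so
$$\mathbb E\|Z-I\|\le C\sqrt{n\log^3n}\,/d\le Cd^{-\nu/2}\log^{3/2}n .$$
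By Markov's inequality, $\|G^{\odot2}-I-\mathbf 1\mathbf 1^\top/d\|\le d^{-\nu/3}$ with high probability. This proves (iii).

**(iv).** The estimates above give $U^\top U=\Lambda_*\big(\operatorname{diag}(1,\dots,1,2/\pi)+O(\gamma)\big)$. Now apply (iii) and Weyl's inequality. ∎

**Lemma D.4.** *Under Assumption 4.1, let $m\ge n$ and $e_\perp=(I-P_X)e(0)$. With high probability,*
$$\|e(0)\|\le2\sqrt n,\qquad\|P_Xe(0)\|^2\ge\frac n5,\qquad\|(I-P_U)e(0)\|^2\ge0.09\,n,\qquad e_\perp^\top H^\infty e_\perp\le Cn\log n .$$

*Proof.* Condition on data that satisfy Lemma D.3. Write $u(W(0))=\frac12X\psi+u^+$, where
$$\psi=\frac1{\sqrt m}\sum_ra_rw_r(0)\sim N(0,I),\qquad u^+=\frac1{2\sqrt m}\sum_ra_r|Xw_r(0)|.$$
Because the signs are balanced, $u^+$ has mean zero. Its covariance $\Sigma_+$ has trace $(\frac14-\frac1{2\pi})n$, and $\frac14-\frac1{2\pi}>0.0908$. The Gaussian Poincaré inequality and Lemma D.3(iii) give
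$$\Sigma_+\preceq H^\infty-\frac G4\preceq\frac13I+\frac{\mathbf 1\mathbf 1^\top}{2\pi d}.\tag{D.1}$$
Hence $\mathbb E\|P_Uu^+\|^2\le Cd$, and
$$\operatorname{Var}\|u^+\|^2\le2\operatorname{tr}(\Sigma_+^2)+Cn^2/m=O(n^2/d).$$
The centered variables $y^\top X\psi$ and $y^\top(I-P_U)u^+$ also have variance $O(n^2/d)$. So with high probability both are $o(n)$, and
$$\|P_Uu^+\|^2\le d\log n,\qquad\|u^+\|^2=\operatorname{tr}\Sigma_++o(n),\qquad\|X\psi\|^2=n+o(n).$$

The first claim follows from the triangle inequality. For the next two, expand the squared norms of
$$P_Xe(0)=\tfrac12X\psi-P_Xy+o(\sqrt n),\qquad(I-P_U)e(0)=u^+-(I-P_U)y+o(\sqrt n).$$
For the last claim, note that $(I-P_X)\mathbf 1$ lies in the span of $U$. Therefore
$$|\mathbf 1^\top e_\perp|\le\sqrt n\,\|P_Uu^+\|+|\mathbf 1^\top y|+\sqrt n\,\|P_X\mathbf 1\|\le C\sqrt{nd\log n}.$$
Now use $Ge_\perp=0$ and the second inequality in (D.1). ∎

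**Lemma D.5.** *Under Assumption 4.1, let $m\ge n^2$. With high probability, the following hold for every $z\in\mathbb R^d$, where $\bar w_r=w_r(0)+a_rz/\sqrt m$.*

*(i) $\|\frac1m\sum_rS(\bar w_r)-\frac12I\|\le\gamma$.*

*(ii) $\|\bar w_r\|\ge\frac12(1+\|z\|/\sqrt m)$ for all but at most $9m/d$ indices $r$.*

*Proof.* (i) Apply the DKW inequality to each input and each of the two sign classes. Let $F$ be the standard normal distribution function. Uniformly in $i$ and $t\in\mathbb R$,
$$\frac1m\sum_r\sigma'(w_r(0)^\top x_i+a_rt)=\frac{F(t)+F(-t)}2+O\Big(\sqrt{\frac{\log n}m}\Big).$$
The first term on the right equals $1/2$.

(ii) Let $\hat w_r=w_r(0)/\|w_r(0)\|$. With high probability $\|\frac1m\sum_r\hat w_r\hat w_r^\top\|\le2/d$, by the argument for Lemma D.3(i). Also with high probability, at most $m/d$ neurons have $\|w_r(0)\|<1$. The first fact implies that, for any $z$, at most $8m/d$ neurons have $|\hat w_r^\top z|>\|z\|/2$. For each remaining neuron, with $t=\|z\|/\sqrt m$,
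$$\|\bar w_r\|^2\ge\|w_r(0)\|^2+t^2-t\|w_r(0)\|\ge\tfrac14(\|w_r(0)\|+t)^2\ge\tfrac14(1+t)^2.\qquad∎$$
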